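\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\SC}{\mathrm{SC}_\kappa}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\res}{res}

\begin{document}

\title[The number of rank conditions for polyhedral moving sets]{On the number of rank conditions for polyhedral moving sets with a Slater margin of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

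\begin{abstract}
We consider moving sets given by $n$ linear constraints with Lipschitz data. The normals at the reference parameter $\bar p$ have rank at most $d$, the normals of the equations have constant rank, and the inequalities can be satisfied near the reference point with a margin of order $\|p-\bar p\|^\kappa$, $\kappa>1$. One constant rank condition then gives the H\"older-like property with exponent $1/\kappa$. Any further conditions either guarantee the Lipschitz-like property or guarantee no better exponent. For $m=\lfloor\kappa\rfloor-1\ge1$ and $4m\le d\le n/2$, the worst-case number of conditions, chosen from the reference normals, needed for this jump lies between $(nd/(128m^2))^m$ and $(8nd/m^2)^m$.
\end{abstract}

\maketitle

\section{Introduction}

Fix real Hilbert spaces $\HH$, $\mathcal G$ and a set of parameters $\DD\subset\mathcal G$. By a \emph{moving set} we mean a multifunction $C:\DD\rightrightarrows\HH$ of the form
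\begin{equation}\label{eq:C}
C(p)=\left\{x\in\HH\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p),& i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p),& i\in I_2
\end{array}\right\},
\end{equation}
where $I_1,I_2$ partition $I=\{1,\dots,n\}$ and the data $f_i:\DD\to\R$, $g_i:\DD\to\HH$ are Lipschitz. We work near a point $(\bar p,\bar x)$ with $\bar x\in C(\bar p)$. Inactive constraints hold on a whole neighbourhood of this point, so we omit them and assume that all constraints are active at $(\bar p,\bar x)$. We write $\res(p,x)\ge0$ for the largest violation by $x$ of a constraint in \eqref{eq:C}.

\begin{definition}
The moving set $C$ is \emph{$R$-regular} at $(\bar p,\bar x)$ if there is $K>0$ such that $\dist(x,C(p))\le K\res(p,x)$ for all $(p,x)$ close to $(\bar p,\bar x)$. It is \emph{H\"older-like with exponent} $\theta\in(0,1]$ if there is $K>0$ such that
\[
\dist(x,C(p_2))\le K\|p_1-p_2\|^\theta
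\]
for all $p_1,p_2\in\DD$ close to $\bar p$ and all $x\in C(p_1)$ close to $\bar x$. For $\theta=1$ it is called \emph{Lipschitz-like}.
\end{definition}

Bednarczuk and Rutkowski \cite{BR} proved that $C$ is $R$-regular and Lipschitz-like if $\bar x\in\liminf_{p\to\bar p}C(p)$ and the relaxed constant rank constraint qualification (RCRCQ) holds. RCRCQ consists of $2^{|I_2|}$ conditions: for each $J$ with $I_1\subset J\subset I$, the rank of $(g_i(p))_{i\in J}$ is constant near $\bar p$. We ask how many of these conditions can be dropped when the lower limit condition holds in the following quantitative form.

\begin{definition}
Let $\kappa>1$. The \emph{Slater condition of order $\kappa$}, denoted $\SC$, holds if there are $c>0$ and points $x(p)\in C(p)$, defined for $p\in\DD$ close to $\bar p$, such that $x(p)\to\bar x$ as $p\to\bar p$ and
\[
\ip{x(p)}{g_i(p)}\le f_i(p)-c\|p-\bar p\|^\kappa,\qquad i\in I_2.
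\]
\end{definition}

Unlike the Mangasarian--Fromovitz constraint qualification (MFCQ), this condition does not require strict feasibility at $\bar p$. It becomes weaker as $\kappa$ grows, and the lower limit condition is formally the case $\kappa=\infty$.

Assume $\SC$ and constant rank for $J=I_1$. Let the normals $g_i(\bar p)$ have rank at most $d$, and put $m=\lfloor\kappa\rfloor-1$. The other index sets to be tested are chosen knowing only $\kappa$ and these normals. We prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}[(a)]
\item One index set gives the H\"older-like property with exponent $1/\kappa$. Every family containing this set either guarantees $R$-regularity or guarantees no exponent larger than $1/\kappa$.
\item A family of at most $\sum_{j=0}^m\binom nj\binom dj$ index sets guarantees $R$-regularity. For $\kappa<2$ this is a single set.
\item If $m\ge1$ and $4m\le d\le n/2$, then for suitable normals at least $(nd/(128m^2))^m$ index sets are individually indispensable. For each of them there is a moving set which satisfies $\SC$ and \emph{all the other} conditions of RCRCQ, and is not H\"older-like with any exponent larger than $1/\kappa$.
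\end{enumerate}
Thus, for fixed $\kappa\ge2$, the worst-case number of conditions needed is of exact order $n^m$ for every fixed $d\ge4m$. It is of exact order $n^{2m}$ when the rank is unrestricted.

\section{Preliminaries}

For $a=(a_i)_{i\in I}\in\HH^n$ and $J\subset I$ put $a_J=(a_i)_{i\in J}$ and $\|a\|=\max_i\|a_i\|$. A \emph{reference configuration} is a tuple $\bar a\in\HH^n$ together with the partition $I_1,I_2$. A moving set is \emph{based at} $\bar a$ if $g(\bar p)=\bar a$. We write $\rho=\|p-\bar p\|$. The letter $K$ denotes positive constants which do not depend on $p$ or on the points considered and may change from line to line.

If $x\in C(p_1)$ and $\|x-\bar x\|\le1$, then $\res(p_2,x)\le K\|p_1-p_2\|$. Therefore, as in \cite[Proposition 3]{BR}, an estimate
\begin{equation}\label{eq:errorbound}
\dist(x,C(p))\le K\res(p,x)^\theta\qquad\text{for $(p,x)$ close to $(\bar p,\bar x)$}
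\end{equation}
implies the H\"older-like property with exponent $\theta$.

\begin{definition}
Let $\FF$ be a family of sets $J$ with $I_1\subset J\subset I$, and put
\[
V(\FF)=\{a\in\HH^n\mid \rank a_J=\rank\bar a_J\ \text{for all } J\in\FF\cup\{I_1\}\}.
\]
A moving set based at $\bar a$ satisfies $\CR(\FF)$ if $g(p)\in V(\FF)$ for all $p\in\DD$ close to $\bar p$. The family $\FF$ is \emph{$\kappa$-sufficient} for $\bar a$ if every moving set based at $\bar a$ which satisfies $\CR(\FF)$ and $\SC$ is Lipschitz-like at its reference point.

We denote by $N_\kappa(n,d)$ the least $N$ such that every reference configuration of at most $n$ vectors and of rank at most $d$ has a $\kappa$-sufficient family with at most $N$ members.
\end{definition}

RCRCQ is $\CR(\FF)$ for the largest possible $\FF$. The single index set in (a) is
\[
J_*=\{i\in I\mid \ip{\xi}{\bar a_i}=0\ \text{for all }\xi\in\Gamma\},
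\]
where
\[
\Gamma=\{\xi\in\HH\mid \ip{\xi}{\bar a_i}=0,\ i\in I_1,\quad \ip{\xi}{\bar a_i}\le0,\ i\in I_2\}.
\]
Fix $E\subset I_1$ and $B\subset J_*$ such that $\bar a_E$ is a basis of $\spn\bar a_{I_1}$ and $\bar a_B$ is a basis of $\spn\bar a_{J_*}$.

Whenever $\bar a_J$ is linearly independent, the Gram matrix of $a_J$ has a bounded Lipschitz inverse for $a$ close to $\bar a$. Hence the orthogonal projection onto $\spn a_J$ and its coefficients depend on $a$ in a Lipschitz way. In particular, for $a\in V(\{J_*\})$ close to $\bar a$, the systems $a_E$ and $a_B$ are bases of $\spn a_{I_1}$ and $\spn a_{J_*}$, and
\begin{equation}\label{eq:X}
a_i=\sum_{j\in B}X_{ij}(a)a_j\quad(i\in J_*),\qquad \|X(a)-\bar X\|\le K\|a-\bar a\|,
\end{equation}
where $\bar X=X(\bar a)$.

A set $Z\subset I_2$ is \emph{positively dependent} if $\sum_{i\in E\cup Z}\lambda_i\bar a_i=0$ for some $\lambda\ne0$ with $\lambda_i\ge0$, $i\in Z$. A minimal such set is a \emph{positive circuit}. In each positive circuit $Z$ fix an element $i_Z$. For $a$ close to $\bar a$, let $e_Z(a)$ be the component of $a_{i_Z}$ orthogonal to the vectors $a_i$, $i\in(E\cup Z)\setminus\{i_Z\}$. By Lemma~\ref{lem:circuit} in the Appendix, these vectors are linearly independent, $e_Z(\bar a)=0$, and
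\begin{equation}\label{eq:e}
e_Z(a)=\sum_{i\in E\cup Z}\lambda_i(a)a_i,\qquad \lambda_{i_Z}(a)=1,\qquad \lambda_i(a)>0\quad(i\in Z),
\end{equation}
with continuous coefficients $\lambda_i$. The \emph{defect} of $a$ is $\delta(a)=\max_Z\|e_Z(a)\|$, with $\delta=0$ if there are no positive circuits.

We now recall the related results. The theorem of \cite{BR} goes back to Minchenko and Stakhovski \cite{MS}, and it was extended to nonlinear systems in Hilbert spaces in \cite{BMR}. In finite dimensions Mehlitz and Minchenko \cite{MM} replaced RCRCQ by the relaxed constant positive linear dependence condition (RCPLD), which still concerns every positively dependent set.

For a set which does not move, an error bound follows from the single rank condition for $J_*$. This is the condition CRSC of Andreani, Haeser, Schuverdt and Silva \cite{AHSS}; see also \cite{KMO} and the recent refinement \cite{ARS}. Uniform error bounds under arbitrary perturbations of a linear system were studied in \cite{LT}. Criteria for $R$-regularity in terms of derivatives of the data are given in \cite{GM}. To our knowledge, these works do not estimate the number of rank conditions needed for moving sets. The diagram places our results next to that of \cite{BR}, with $m=\lfloor\kappa\rfloor-1$.
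\[
\begin{array}{lcl}
\text{RCRCQ and }\bar x\in\liminf_{p\to\bar p}C(p)&\xrightarrow{\ \text{\cite{BR}}\ }&R\text{-regular}\\[4pt]
\SC\text{ and }\sum_{j=0}^m\binom nj\binom dj\text{ suitable index sets}&\xrightarrow{\ \text{Prop.~\ref{prop:regular}, \ref{prop:upper}}\ }&R\text{-regular}\\[4pt]
\SC\text{ and }\CR(\{J_*\})&\xrightarrow{\ \text{Prop.~\ref{prop:holder}}\ }&\text{H\"older-like, }\theta=1/\kappa
\end{array}
\]

\section{Main result}

Throughout this section $\kappa>1$. We first determine what one rank condition gives. The proof applies Robinson's convex combination with a Slater point \cite{Rob} only in the directions in which $C(p)$ is thin.

\begin{proposition}\label{prop:holder}
If $C$ satisfies $\CR(\{J_*\})$ and $\SC$, then \eqref{eq:errorbound} holds with $\theta=1/\kappa$.
\end{proposition}

\begin{proof}
Let $p$ be close to $\bar p$ and let $r=\res(p,w)\le1$. Moving $w$ by at most $Kr$, we obtain a point $w'$ which satisfies the equations with indices in $E$. Then $w'-x(p)$ is orthogonal to $\spn g_E(p)=\spn g_{I_1}(p)$, so $w'$ satisfies all the equations. Moreover $r'=\res(p,w')\le Kr$, and we may assume $r'>0$.

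Let $\Pi_p$ and $\xi(p)$ be as in Lemma~\ref{lem:thin}. Put
\[
\tau=\frac{r'}{r'+c\rho^\kappa},\qquad w''=w'+\tau\,\Pi_p(x(p)-w').
\]
For $i\in J_*$ we have $\ip{w''}{g_i(p)}=\ip{(1-\tau)w'+\tau x(p)}{g_i(p)}$. Since $(1-\tau)r'=\tau c\rho^\kappa$, the point $w''$ satisfies all constraints with indices in $J_*$.

By Lemma~\ref{lem:thin}, $\|w''-w'\|\le K\tau(\rho+r')$. Also $\tau\rho\le(\tau\rho^\kappa)^{1/\kappa}\le(r'/c)^{1/\kappa}$. Hence $\|w''-w\|\le Kr^{1/\kappa}$ and $r''=\res(p,w'')\le Kr^{1/\kappa}$. The point $w''+r''\xi(p)$ belongs to $C(p)$ and lies within $Kr^{1/\kappa}$ of $w$.
\end{proof}

\begin{example}\label{ex:none}
The condition for $J_*$ cannot be omitted. Let $C(t)=\{x\in\R\mid tx\le t^\kappa\}$ for $t\in[0,1]$. Then $\SC$ holds at $(0,0)$ with $x(t)=0$. However, $C(0)=\R$ and $C(t)=(-\infty,t^{\kappa-1}]$ for $t>0$. So $C$ is not H\"older-like with any exponent.
\end{example}

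The next two propositions show that the defect decides whether the exponent $1/\kappa$ can be improved. The passage from bounded multipliers to $R$-regularity follows \cite{MS,BR}.

\begin{proposition}\label{prop:regular}
Let $C$ satisfy $\CR(\{J_*\})$ and $\SC$. If $\delta(g(p))=o(\rho^{\kappa-1})$ as $p\to\bar p$, then $C$ is $R$-regular at $(\bar p,\bar x)$.
\end{proposition}

\begin{proof}
For $p=\bar p$ the required estimate is Hoffman's error bound for a fixed linear system \cite{Hof}, applied in $\spn\bar a$. Let $p\ne\bar p$ be close to $\bar p$.

Suppose that all constraints of a positive circuit $Z$ are active at some $x\in C(p)$. By \eqref{eq:e} and $\SC$,
\[
c\rho^\kappa\le\ip{x-x(p)}{e_Z(g(p))}.
\]
Since $E\cup Z\subset J_*$, the vector $e_Z(g(p))$ lies in the range of $\Pi_p$. By Lemma~\ref{lem:thin}, the right-hand side is at most $K\rho\,\delta(g(p))=o(\rho^\kappa)$. This is impossible for small $\rho$. Thus the set of inequalities active at a point of $C(p)$ contains no positive circuit.

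Now take $w\in\HH$. Let $x$ be its projection onto $C(p)$ and let $L\subset I_2$ be the set of inequalities active at $x$. By the Karush--Kuhn--Tucker conditions for linear constraints,
\[
w-x=\sum_{i\in E\cup L}\lambda_ig_i(p),\qquad\lambda_i\ge0\quad(i\in L).
\]
Lemma~\ref{lem:circuit} gives $\sum_i|\lambda_i|\le K\|w-x\|$. Consequently
\[
\|w-x\|^2=\sum_{i\in E\cup L}\lambda_i\bigl(\ip{w}{g_i(p)}-f_i(p)\bigr)\le K\|w-x\|\res(p,w).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bad}
Let $0$ be a non-isolated point of $T\subset[0,1]$ and let $a:T\to\HH^n$ be Lipschitz with $a(0)=\bar a$. Assume that there are a positive circuit $Z$ and constants $c_1,c_2>0$ such that, for small $t\in T$,
\[
a(t)\in V(\FF),\qquad c_1t^{\kappa-1}\le\|e_Z(a(t))\|\le c_2t^{\kappa-1}.
\]
On $\DD=T\times[0,1]$ put
\[
g(t,s)=a(t),\qquad
f_i(t,s)=\begin{cases}0,&i\in I_1,\\ t^\kappa+s,&i\in Z,\\ Mt+s,&i\in I_2\setminus Z.\end{cases}
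\]
If $M\ge1$ is large enough, the resulting moving set satisfies $\CR(\FF)$ and $\SC$ at $\bar p=0$, $\bar x=0$, and is not H\"older-like there with any exponent $\theta>1/\kappa$.
\end{proposition}

\begin{proof}
For $i\in I_2$ we have $f_i(t,s)\ge\max\{t,s\}^\kappa$, so $\SC$ holds with $x(p)=0$. The condition $\CR(\FF)$ holds by assumption.

For small $t>0$ in $T$ write $e=e_Z(a(t))$. Choose a constant $\Lambda$ with $\sum_{i\in Z}\lambda_i(a(t))\le\Lambda$, and put
\[
w_t=2\Lambda t^\kappa e/\|e\|^2 .
\]
The vector $w_t$ is orthogonal to $a_i(t)$ for $i\in(I_1\cup Z)\setminus\{i_Z\}$. Moreover $\ip{w_t}{a_{i_Z}(t)}=2\Lambda t^\kappa$ and $\|w_t\|\le2\Lambda t/c_1$. Hence $w_t\to0$, and for large $M$ we have $w_t\in C(t,2\Lambda t^\kappa)$.

By \eqref{eq:e}, every $x\in C(t,0)$ satisfies $\ip xe\le\Lambda t^\kappa$, whereas $\ip{w_t}{e}=2\Lambda t^\kappa$. Therefore
\[
\dist(w_t,C(t,0))\ge\Lambda t^\kappa/\|e\|\ge\Lambda t/c_2 .
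\]
The two parameters are at distance $2\Lambda t^\kappa$, which excludes every $\theta>1/\kappa$.
\end{proof}

\begin{example}
For $(t,s)\in[0,1]^2$ let $C(t,s)\subset\R^2$ be given by
\[
\pm x_1\le4t+s,\qquad -x_2\le t^\kappa+s,\qquad tx_1+x_2\le t^\kappa+s .
\]
At the origin $J_*=I$, and $\SC$ and $\CR(\{J_*\})$ hold. MFCQ, RCRCQ and RCPLD all fail because of the last two constraints. The defect is $O(t)$, so for $\kappa<2$ the moving set is $R$-regular by Proposition~\ref{prop:regular}. For $\kappa=2$ we have $(4t,-2t^2)\in C(t,t^2)$, while $x_1\le2t$ on $C(t,0)$ for $t>0$. The best exponent is then $1/2$.
\end{example}

It remains to count the conditions needed to make the defect small. The upper bound rests on the fact that the Taylor polynomials of all minors of a matrix span a space of small dimension.

\begin{proposition}\label{prop:upper}
Let $\rank\bar a\le d$ and let $m\ge0$ be an integer. There is a family $\FF\ni J_*$ with $|\FF|\le\sum_{j=0}^m\binom nj\binom dj$ such that
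\[
\delta(a)\le K\|a-\bar a\|^{m+1}\qquad\text{for all $a\in V(\FF)$ close to $\bar a$.}
\]
\end{proposition}

\begin{proof}
For $A\subset J_*$ with $|A|=|B|$, let $D_A(X)$ be the determinant formed by the rows of $X\in\R^{J_*\times B}$ with indices in $A$. Let $\mathcal A$ consist of those $A$ which contain $E\cup Z$ for some positive circuit $Z$, and fix one such circuit $Z_A$ for each $A\in\mathcal A$.

For $A\in\mathcal A$ we have $D_A(\bar X)=0$. By the Laplace expansion of the determinant of a sum, the polynomial $Y\mapsto D_A(\bar X+Y)$ is a linear combination of minors of $Y$ of positive order. Let $T_A(Y)$ be the part made of minors of order at most $m$. All the $T_A$ lie in a space of dimension at most $\sum_{j=1}^m\binom nj\binom dj$. Choose $\mathcal A_0\subset\mathcal A$ so that $(T_A)_{A\in\mathcal A_0}$ is a basis of their span, and put
\[
\FF=\{J_*\}\cup\{I_1\cup Z_A\mid A\in\mathcal A_0\}.
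\]

Let $a\in V(\FF)$ be close to $\bar a$, and write $X=X(a)$ and $Y=X-\bar X$. For $A\in\mathcal A_0$ the rank of $a_{I_1\cup Z_A}$ equals $|E|+|Z_A|-1$. So $a_A$ is linearly dependent, $D_A(X)=0$, and hence $|T_A(Y)|\le K\|Y\|^{m+1}$. By the choice of $\mathcal A_0$, the last estimate holds for all $A\in\mathcal A$. In view of \eqref{eq:X},
\begin{equation}\label{eq:minors}
|D_A(X)|\le K\|a-\bar a\|^{m+1},\qquad A\in\mathcal A .
\end{equation}

Let $Z$ be any positive circuit. Extend $(E\cup Z)\setminus\{i_Z\}$ to a set $B'\subset J_*$ such that $\bar a_{B'}$ is a basis of $\spn\bar a_{J_*}$. Then $D_{B'}(\bar X)\ne0$, and Cramer's rule gives
\[
a_{i_Z}=\sum_{j\in B'}\pm\frac{D_{A_j}(X)}{D_{B'}(X)}\,a_j,\qquad A_j=(B'\setminus\{j\})\cup\{i_Z\}.
\]
The terms with $j\in E\cup Z$ do not contribute to $e_Z(a)$. For all other $j$ we have $A_j\in\mathcal A$. Now \eqref{eq:minors} yields $\|e_Z(a)\|\le K\|a-\bar a\|^{m+1}$.
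\end{proof}

We turn to the lower bound. Matroids which differ in a single dependent set are a classical tool for oracle lower bounds, see \cite{Sey}. Here we need many such matroids to be realized by arbitrarily small perturbations of one real configuration, with a prescribed order of the defect. The choice of generic vectors from subspaces in Step~4 is a standard device, see \cite{Lov}.

\begin{proposition}\label{prop:lower}
Let $m,q,h$ be positive integers. There are a configuration $\bar a$ of $4m(q+h)$ vectors in $\R^{4mh}$, with $I_1=\emptyset$, and $(qh)^m$ positive circuits of $\bar a$ with the following property. For each of these circuits $Z$ there is a path $a(t)=\bar a+ta'$ such that, for small $t>0$,
\begin{enumerate}[(i)]
\item $\rank a_J(t)=\rank\bar a_J$ for every index set $J\ne Z$;
\item $c_1t^m\le\|e_Z(a(t))\|\le c_2t^m$, with constants $c_1,c_2>0$.
\end{enumerate}
\end{proposition}

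\begin{proof}
We first build many determinants, each of which can be made nonzero while the others stay zero. We then enlarge the vectors so that no other rank can increase.

\emph{Step 1. The determinants.}
Let $R=mh$ and let $U=\R^R$ have the basis $y_{jk}$, $1\le j\le m$, $1\le k\le h$. Put $y_j=\sum_ky_{jk}$ and $y_{m+1}=0$. Let $\Omega$ consist of the $m(q+h)$ symbols $(j,i)$ and $[j,k]$, where $1\le j\le m$, $1\le i\le q$, $1\le k\le h$. Put
\[
v_{(j,i)}=y_j,\qquad v_{[j,k]}=y_{jk}-y_j/h .
\]
The system $v_S$, $S\subset\Omega$, is a basis of $U$ exactly when
\[
S=\{(j,i_j)\mid 1\le j\le m\}\cup\{[j,k]\mid 1\le j\le m,\ k\ne k_j\}
\]
for some pairs $(i_j,k_j)$. We call these $(qh)^m$ sets \emph{selections}.

Fix a selection $S^*$, given by the pairs $(i_j^*,k_j^*)$, and define
\[
\sigma_{[j,k]}(t)=y_{jk},\qquad
\sigma_{(j,i)}(t)=\begin{cases}y_{j+1}+t\,y_{jk_j^*},&i=i_j^*,\\ y_{j+1},&i\ne i_j^*.\end{cases}
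\]
The vectors $\sigma_b(0)$, $b\in\Omega$, do not depend on $S^*$. Neither will any of the choices made below.

Let $S$ be a selection. Factor out the vectors $y_{jk}$, $k\ne k_j$, and let $z_j$ be the class of $y_j$. Then $z_1,\dots,z_m$ is a basis of the quotient and $z_{m+1}=0$. The class of $\sigma_{(j,i_j)}(t)$ is $z_{j+1}+tz_j$ if $(i_j,k_j)=(i_j^*,k_j^*)$, and $z_{j+1}$ otherwise. Hence
\begin{equation}\label{eq:sigma}
\rank\sigma_S(0)=R-1,\qquad
\det\sigma_S(t)=\begin{cases}\pm t^m,&S=S^*,\\0,&S\ne S^*.\end{cases}
\end{equation}
Every independent subsystem of $v_\Omega$ extends to one indexed by a selection. So \eqref{eq:sigma} also gives
\begin{equation}\label{eq:sigma2}
\rank\sigma_S(0)\ge\rank v_S-1\qquad\text{for all }S\subset\Omega .
\end{equation}

\emph{Step 2. The other ranks.}
For $b\in\Omega$ take $\alpha_b\in U^2$ and $\beta_b\in U^3$, and define four vectors in $U^4$:
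\begin{align*}
u_{b1}&=(\sigma_b(t),\alpha_b,0),& u_{b2}&=(0,v_b,0,0),\\
u_{b3}&=(0,0,v_b,0),& u_{b4}&=(\beta_b,v_b).
\end{align*}
For $S\subset\Omega$ let $J_S=S\times\{1,2,3,4\}$, and let $\varrho_t(S)$ be the rank of $u_{J_S}$.

If $S$ is a selection, the matrix $u_{J_S}$ is block triangular after a reordering, with diagonal blocks $\sigma_S(t),v_S,v_S,v_S$. Thus
\begin{equation}\label{eq:det}
\varrho_0(S)=4R-1,\qquad \det u_{J_S}=\pm(\det v_S)^3\det\sigma_S(t).
\end{equation}

Suppose that $S$ is not a selection. Put $r=\rank v_S$, $\eta=R-r$ and $\tau=|S|-r$, so that $(\eta,\tau)\ne(0,0)$. The vectors $u_{b2},u_{b3}$, $b\in S$, span a space of dimension $2r$. We factor it out, which replaces the two middle copies of $U$ by a space of dimension $2\eta$. Choose $S_0\subset S$ such that $v_{S_0}$ is a basis of $\spn v_S$. The $r$ vectors $u_{b4}$, $b\in S_0$, have independent last components. We use them to eliminate the last components of the other $\tau$ vectors $u_{b4}$. It follows that
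\[
\varrho_t(S)=3r+\rank\begin{pmatrix}\sigma_S(t)&P\\ Q_1&Q_2\end{pmatrix},
\]
where $\sigma_S(t)$ is written as a matrix with $|S|$ rows, $P$ has $2\eta$ columns, and $(Q_1\ Q_2)$ has $\tau$ rows.

The map $(\alpha,\beta)\mapsto(P,Q_1,Q_2)$ is linear, surjective and independent of $t$. By \eqref{eq:sigma2} and Lemma~\ref{lem:border}, the displayed matrix has full rank at $t=0$ for some $(\alpha,\beta)$. Its minors are polynomials, so the same holds on an open dense set of $(\alpha,\beta)$. A full rank cannot increase. Intersecting these finitely many sets and using \eqref{eq:sigma} and \eqref{eq:det}, we obtain an open dense set of $(\alpha,\beta)$ for which
\begin{equation}\label{eq:blocks}
\varrho_t(S)\le\varrho_0(S)\qquad\text{for all $t$ and all }S\ne S^* .
\end{equation}

\emph{Step 3. The signs.}
Take distinct unit vectors $\omega_0,\dots,\omega_h\in\R^2$. Put $\omega_b=\omega_0$ for $b=(j,i)$ and $\omega_b=\omega_k$ for $b=[j,k]$. Identify $U^2$ with $U\otimes\R^2$ and let
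\[
\alpha^\circ=\sum_{j=1}^m\Bigl(y_j\otimes\omega_0+\sum_{k=1}^hv_{[j,k]}\otimes\omega_k\Bigr).
\]
For a selection $S$, every element of $U^2$ has a unique expansion $\sum_{b\in S}v_b\otimes\mu_b$. Since $\sum_kv_{[j,k]}=0$, the coefficients of $\alpha^\circ$ are $\mu_{(j,i_j)}=\omega_0$ and $\mu_{[j,k]}=\omega_k-\omega_{k_j}$. They satisfy $\ip{\mu_b}{\omega_b}>0$ for all $b\in S$. Fix $(\alpha,\beta)$ in the dense set of Step~2, with every $\alpha_b$ so close to $\alpha^\circ$ that its coefficients satisfy the same strict inequalities for all selections.

For a selection $S$ and $b_0=(m,i_m)$ we have $\sigma_{b_0}(0)=0$. So at $t=0$ the expansion of $\alpha_{b_0}$ expresses $u_{b_01}$ through the vectors $u_{b2},u_{b3}$, $b\in S$. This gives a relation
\begin{equation}\label{eq:relation}
\sum_{b\in S}\sum_{l=1}^4\nu^S_{bl}\,u_{bl}(0)=0,\qquad \ip{\nu_b^S}{\phi_b}>0\quad(b\in S),
\end{equation}
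where $\phi_b=(0,\omega_b,0)\in\R^4$ does not depend on $S$.

\emph{Step 4. The configuration.}
For $4\times4$ matrices $W^b$, $b\in\Omega$, put
\[
a_{bl}(t)=\sum_{l'=1}^4W^b_{ll'}\,u_{bl'}(t),\qquad (b,l)\in I:=J_\Omega,
\]
and let $\bar a=a(0)$. We impose two requirements on $W=(W^b)$.

First, each $W^b$ is invertible, and all entries of $(W^b)^{-\top}\nu_b^S$ are positive for all selections $S\ni b$. This defines an open set of $W$. It is nonempty, because by \eqref{eq:relation} we may take for $(W^b)^{-\top}$ any invertible matrix whose rows are close to $\phi_b$.

Second, for every $J\subset I$ the rank of $\bar a_J$ takes its largest possible value over all $W$. This defines an open dense set.

Fix $W$ which meets both requirements. For a selection $S$, the $4R$ vectors $\bar a_{J_S}$ have rank $4R-1$ by \eqref{eq:det}. By \eqref{eq:relation} they satisfy a linear relation with positive coefficients. Hence each $J_S$ is a positive circuit. Put $Z=J_{S^*}$.

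\emph{Step 5. Proof of (i) and (ii).}
Let $J\subset I$. As $W$ varies, the vectors $\bar a_{bl}$ range independently over the spaces $\spn\{u_{b1}(0),\dots,u_{b4}(0)\}$. Apply Theorem~\ref{thm:rado} to these spaces, and let $S$ be the set of those $b$ which occur in a minimizing set $J'\subset J$. By the second requirement,
\[
\rank\bar a_J\ge\varrho_0(S)+|J\setminus J_S| .
\]
On the other hand, clearly
\[
\rank a_J(t)\le\varrho_t(S)+|J\setminus J_S| .
\]

Suppose that $\rank a_J(t)>\rank\bar a_J$. By \eqref{eq:blocks}, $S=S^*$. Then
\[
4R\ge\rank a_J(t)>4R-1+|J\setminus Z| .
\]
So $J\subset Z$ and $|J|\ge4R$, that is, $J=Z$. Ranks do not decrease under small perturbations, and (i) follows.

Finally, $\|e_Z(a(t))\|$ equals $|\det a_Z(t)|$ divided by the $(4R-1)$-dimensional volume spanned by the vectors $a_i(t)$, $i\in Z\setminus\{i_Z\}$. This volume has a positive limit as $t\to0$. By \eqref{eq:sigma} and \eqref{eq:det}, the determinant is a nonzero multiple of $t^m$. This proves (ii).
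\end{proof}

We can now combine the propositions.

\begin{theorem}\label{thm:main}
Let $\kappa>1$ and $m=\lfloor\kappa\rfloor-1$.
\begin{enumerate}[(a)]
\item Let $\bar a$ be a reference configuration and let $J_*\in\FF$. Consider the moving sets based at $\bar a$ which satisfy $\CR(\FF)$ and $\SC$. All of them are H\"older-like with exponent $1/\kappa$. If
\begin{equation}\label{eq:criterion}
\delta(a)=o(\|a-\bar a\|^{\kappa-1})\qquad\text{as }a\to\bar a,\ a\in V(\FF),
\end{equation}
then all of them are $R$-regular and Lipschitz-like. Otherwise one of them is not H\"older-like with any exponent larger than $1/\kappa$.
\item Every reference configuration of at most $n$ vectors and of rank at most $d$ has a family $\FF\ni J_*$ which satisfies \eqref{eq:criterion} and has at most $\sum_{j=0}^m\binom nj\binom dj$ members.
\item Let $m\ge1$ and $4m\le d\le n/2$. There are a configuration $\bar a$ of at most $n$ vectors in $\R^d$, with $I_1=\emptyset$, and at least $(nd/(128m^2))^m$ index sets $Z$ with the following property. Some moving set on $\DD=[0,1]^2$, based at $\bar a$, satisfies $\SC$ and the constant rank condition for every $J\ne Z$, and is not H\"older-like with any exponent larger than $1/\kappa$. Its data are polynomial if $\kappa$ is an integer.
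\end{enumerate}
Consequently $N_\kappa(n,d)=1$ for $1<\kappa<2$ and $n,d\ge1$. For $\kappa\ge2$ and $4m\le d\le n/2$,
\begin{equation}\label{eq:main}
\Bigl(\frac{nd}{128\,m^2}\Bigr)^m\le N_\kappa(n,d)\le\Bigl(\frac{8\,nd}{m^2}\Bigr)^m .
\end{equation}
\end{theorem}

\begin{proof}
(a) The first assertion is Proposition~\ref{prop:holder}. If \eqref{eq:criterion} holds, then $\delta(g(p))=o(\rho^{\kappa-1})$ because $g$ is Lipschitz, and Proposition~\ref{prop:regular} applies.

If \eqref{eq:criterion} fails, there are $\varepsilon>0$, a positive circuit $Z$ and a sequence $a^k\to\bar a$ in $V(\FF)$ with $\|e_Z(a^k)\|>\varepsilon\|a^k-\bar a\|^{\kappa-1}$. Put $t_k=\|e_Z(a^k)\|^{1/(\kappa-1)}$. Then $0<t_k\to0$ and $\|a^k-\bar a\|\le Kt_k$. After passing to a subsequence, $t_1\le1$ and $t_{k+1}\le t_k/2$. Thus $t_k+t_l\le3(t_k-t_l)$ for $l>k$. So the map given by $a(0)=\bar a$ and $a(t_k)=a^k$ is Lipschitz on $T=\{0,t_1,t_2,\dots\}$, and Proposition~\ref{prop:bad} applies.

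(b) This follows from Proposition~\ref{prop:upper}, since $m+1>\kappa-1$.

(c) Put $h=\lfloor d/(4m)\rfloor$ and $q=\lfloor n/(8m)\rfloor$. Both are positive, so $h\ge d/(8m)$ and $q\ge n/(16m)$. Also $4mh\le d$ and $4m(q+h)\le n$. Regard the configuration of Proposition~\ref{prop:lower} as lying in $\R^d$. For each of its $(qh)^m$ distinguished circuits $Z$, the path $t\mapsto\bar a+t^{(\kappa-1)/m}a'$ is Lipschitz on $[0,1]$, because $\kappa-1\ge m$. Apply Proposition~\ref{prop:bad} to this path, with $\FF$ consisting of all $J\ne Z$. For $\kappa=m+1$ the resulting data are polynomial.

The value $N_\kappa(n,d)=1$ for $\kappa<2$ follows from (b) and Example~\ref{ex:none}. A $\kappa$-sufficient family for the configuration in (c) must contain every set $Z$, which gives the lower bound in \eqref{eq:main}. The upper bound follows from (b) and
\[
\sum_{j=0}^m\binom nj\binom dj\le\sum_{j=0}^m\binom nj\cdot\sum_{j=0}^m\binom dj\le\Bigl(\frac{\mathrm e\,n}{m}\Bigr)^m\Bigl(\frac{\mathrm e\,d}{m}\Bigr)^m.\qedhere
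\]
\end{proof}

\section{Conclusions}

Under a Slater condition of fixed order $\kappa$, RCRCQ in the theorem of \cite{BR} can be replaced by polynomially many of its conditions. For $m\ge1$ and $4m\le d\le n/2$, Theorem~\ref{thm:main} determines their worst-case number up to a factor $1024^m$, which does not depend on $n$ or $d$. In the worst case, a family smaller than the lower bound gives no better H\"older exponent than the single set $J_*$. Since $\SC$ implies the lower limit condition, the lower bounds also apply under the original assumptions of \cite{BR}.

For $d<4m$ we have not determined the order of $N_\kappa(n,d)$. Also, Proposition~\ref{prop:upper} bounds the size of a sufficient family, but gives no efficient way of finding one.

\section{Appendix}

\begin{lemma}\label{lem:circuit}
If $Z$ is a positive circuit, then $Z\subset J_*$, and every linear relation among the vectors $\bar a_{E\cup Z}$ is a multiple of one relation $\lambda$ with $\lambda_i>0$, $i\in Z$. If $L\subset I_2$ contains no positive circuit, then for $a$ close to $\bar a$,
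\[
\sum_{i\in E\cup L}|\lambda_i|\le K\Bigl\|\sum_{i\in E\cup L}\lambda_ia_i\Bigr\|\qquad\text{whenever }\lambda_i\ge0,\ i\in L .
\]
\end{lemma}

\begin{proof}
Let $\lambda\ne0$ be a relation among the vectors $\bar a_{E\cup Z}$ which is nonnegative on $Z$. By minimality it is positive on $Z$. Let $\mu$ be another relation and put $t=\max_{i\in Z}\mu_i/\lambda_i$. The relation $t\lambda-\mu$ is nonnegative on $Z$ and vanishes at some element of $Z$, so it is zero by minimality.

For $\xi\in\Gamma$, the sum $\sum_{i\in Z}\lambda_i\ip{\xi}{\bar a_i}$ is zero and has nonpositive terms. Hence $Z\subset J_*$.

Finally, $\|\sum_{i\in E\cup L}\lambda_i\bar a_i\|$ has a positive minimum $\gamma$ on the compact set given by $\sum_i|\lambda_i|=1$ and $\lambda_i\ge0$, $i\in L$. The estimate holds with $K=2/\gamma$ for $\|a-\bar a\|\le\gamma/2$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $C$ satisfy $\CR(\{J_*\})$, and let $\Pi_p$ be the orthogonal projection onto $\spn g_{J_*}(p)$. For $p$ close to $\bar p$,
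\[
\|\Pi_p(x-\bar x)\|\le K\bigl(\rho+\res(p,x)\bigr),\qquad x\in\HH .
\]
Moreover, there are vectors $\xi(p)$ with $\|\xi(p)\|\le K$ such that $\ip{\xi(p)}{g_i(p)}=0$ for $i\in J_*$ and $\ip{\xi(p)}{g_i(p)}\le-1$ for $i\notin J_*$.
\end{lemma}

\begin{proof}
For every $i\notin J_*$, some element of $\Gamma$ has a negative inner product with $\bar a_i$. A multiple $\bar\xi$ of the sum of these elements is orthogonal to $\bar a_{J_*}$ and satisfies $\ip{\bar\xi}{\bar a_i}\le-2$ for $i\notin J_*$. Put $\xi(p)=\bar\xi-\Pi_p\bar\xi$. The range of $\Pi_p$ is $\spn g_B(p)$, so $\xi(p)\to\bar\xi$ as $p\to\bar p$. This proves the second assertion.

For the first assertion we may assume $B\ne\emptyset$. For $z\in\R^{J_*}$ put
\[
[z]_+=\max\{0,\ |z_i|\ (i\in I_1),\ z_i\ (i\in J_*\cap I_2)\}.
\]
Suppose that $y\in\R^B$ and $[\bar Xy]_+=0$. Choose $\xi$ with $\ip{\xi}{\bar a_j}=y_j$ for $j\in B$. Then $\xi+s\bar\xi\in\Gamma$ for large $s$, and the definition of $J_*$ gives $y=0$. By compactness and homogeneity, $[\bar Xy]_+\ge2\gamma\|y\|$ for some $\gamma>0$ and all $y$. By \eqref{eq:X}, $[X(g(p))y]_+\ge\gamma\|y\|$ for $p$ close to $\bar p$.

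Apply this to $y_j=\ip{x-\bar x}{g_j(p)}$, $j\in B$. The $i$-th entry of $X(g(p))y$ is
\[
\bigl(\ip{x}{g_i(p)}-f_i(p)\bigr)+\bigl(f_i(p)-\ip{\bar x}{g_i(p)}\bigr).
\]
The second summand is $O(\rho)$, because all constraints are active at $(\bar p,\bar x)$. Hence $\|y\|\le K(\rho+\res(p,x))$. Finally, $\|\Pi_p(x-\bar x)\|\le K\|y\|$, since the Gram matrix of $g_B(p)$ has a bounded inverse.
\end{proof}

\begin{lemma}\label{lem:border}
Let $r,\eta,\tau$ be nonnegative integers with $(\eta,\tau)\ne(0,0)$. Let $\Sigma$ be an $(r+\tau)\times(r+\eta)$ matrix of rank at least $r-1$. Then $\Sigma$ can be bordered by $\tau$ rows and $2\eta$ columns so that the resulting matrix has full rank, that is, independent rows or independent columns.
\end{lemma}

\begin{proof}
The relations among the columns of $\Sigma$ form a space of dimension at most $\eta+1$. Those among the rows form a space of dimension at most $\tau+1$.

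If $\tau\ge\eta+1$, choose the entries below $\Sigma$ so that the first $r+\eta$ columns become independent. The other columns are entirely free and can be chosen to give full rank.

If $\tau\le\eta$, then $\eta\ge1$ and $2\eta\ge\tau+1$. Choose the entries to the right of $\Sigma$ so that the first $r+\tau$ rows become independent. The other rows are entirely free and can be chosen to give full rank.
\end{proof}

The last statement is Rado's theorem \cite{Rad} in the defect form of Perfect \cite{Per}, applied to finite spanning sets of the subspaces.

\begin{theorem}\label{thm:rado}
Let $(L_i)_{i\in J}$ be a finite family of subspaces of a finite-dimensional real vector space. Then
\[
\max\{\rank(w_i)_{i\in J}\mid w_i\in L_i\}=\min_{J'\subset J}\Bigl(\dim\sum_{i\in J'}L_i+|J\setminus J'|\Bigr).
\]
\end{theorem}

\end{document}
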